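# Generative Bandit Optimization on Arbitrary Data via Reward-Seeded Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generative bandit, an agent maximizes an unknown reward over the support of a data distribution that it knows through a learned generative model. Existing guarantees restrict the data, assume exact scores, or pay a distribution-shift coefficient that training does not control. We remove all three requirements for linear rewards with a standard Gaussian prior, at the price of a universal constant factor in reward. Our algorithm, **Seed**ed **P**osterior **S**ampling (SeedPS), uses the sampled reward vector as the noise of a frozen diffusion model and recycles that noise across scales. For every bounded data distribution, it runs in polynomial time and competes with the best design in a fixed set carrying almost all of the data mass. Given a model with training error $\delta$, it attains a constant fraction of a partial optimal transport value $V_K$ with misgeneration rate $\widetilde O(K\delta)$. A lower bound shows that this trade-off is optimal, up to a constant in reward and a logarithm in misgeneration. For any distribution of binary sequences with positive entropy rate, SeedPS reaches a constant fraction of the true optimum, which screening needs exponentially many designs to match.

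## 1 Introduction

The promise of generative optimization is to find valid designs that are much better than any design in the dataset. Anonymous (n.d.) formalized this goal as the *generative bandit*, in which the valid actions form the unknown support of a data distribution. Their algorithm, DiffPS, samples a reward from the posterior and conditions a diffusion model on its maximal value.

For Gaussian data on an $m$-dimensional linear subspace, they bound the reward regret by $\widetilde O(m\sqrt T)$ plus a term proportional to a coefficient $\mathrm{OnlineDS}$. This coefficient compares the score error at the conditioning value with the score error in training. A small training loss does not bound it.

For a reward fixed in advance, this difficulty cannot be avoided. A model with error $\delta$ may be wrong about any set of mass about $\delta$, including the top $\delta$-quantile of that reward. Screening $1/\delta$ unconditional samples already reaches this quantile. We therefore ask:

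> *How much reward can be extracted, with valid designs, from a diffusion model that is accurate only on average over its training distribution?*

We answer this question for a Gaussian reward prior, and the answer can be far beyond the reach of screening. The model's errors are fixed before the reward is drawn. A design can therefore be extreme for the realized reward and still, on average over rewards, be distributed like the data. The task is to construct such a coupling of rewards and designs while calling the model only on inputs distributed like its training inputs.

Our contributions are the following:

- A reward–validity frontier $V_K$. It dominates the true optimum over a reward-independent set of data mass $1-2/K$ (Sec. 3).
- SeedPS, which needs no retraining, guidance, optimization oracle over the support, or validity oracle (Sec. 4).
- A guarantee for every data distribution on the unit ball, with no distribution-shift coefficient, and a nearly matching lower bound (Sec. 5).
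- Exponential separations from screening, and from black-box use of exact autoregressive or latent-variable models (Sec. 6).

## 2 Background and Notation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$, let $|\cdot|$ be the Euclidean norm, and let $\gamma=\mathcal N(0,I_D)$. For measures, $Q\le KP$ means $Q(S)\le KP(S)$ for all Borel $S$. Logarithms are natural. The constant $C$ and the constants in $O(\cdot)$ are universal.

We fix an accuracy $\varepsilon\in(0,1/4]$ and put
$$b=\sqrt D+\sqrt{2\log(1/\varepsilon)}.$$
Let $\sigma_1$ be the smallest power of two that is at least $1/\varepsilon$, and let $\sigma_{j+1}=\sigma_j/2$. Let $J$ be the first index with $\sigma_J\le\varepsilon/D$, so that $J=O(\log(D/\varepsilon))$.

### 2.1 Diffusion models

The forward process started at $X$ is $Y_\sigma=X+B_{\sigma^2}$, where $B$ is an independent Brownian motion. We observe it on a finite grid of noise levels that contains $\sigma_1,\dots,\sigma_J$.

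A *diffusion model* is a Markov chain that runs down this grid and then outputs a point of $\mathbb B$ through a final decoding step. Its initial and transition densities on the grid are positive and can be evaluated, and every step can be sampled. The Gaussian chain of Ho et al. (2020) is the standard example.

We write $\widehat P$ for the law of the output, and $\widehat P_j(\cdot\mid y)$ for its law when the chain starts from $y$ at level $\sigma_j$. For a distribution $Q$, we write $Q_j(\cdot\mid y)$ for the true conditional law of $X\sim Q$ given $Y_{\sigma_j}=y$.

### 2.2 The area under the denoising error

For independent $X\sim Q$ on $\mathbb B$ and $Z\sim\gamma$, let
$$I_Q(s)=I(X;sX+Z),\qquad e_Q(s)=\mathbb E\big|X-\mathbb E[X\mid sX+Z]\big|^2.$$
The function $e_Q$ is nonincreasing, and $e_Q(s)\le\min(1,D/s^2)$. The I-MMSE identity of Guo et al. (2005) states that $I_Q(s)=\int_0^s u\,e_Q(u)\,du$. By Fubini's theorem,
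$$A(Q):=\int_0^\infty e_Q(s)\,ds=\int_0^\infty \frac{I_Q(s)}{s^2}\,ds. \tag{1}$$

## 3 Problem Setting: Generative Bandits with a Frozen Model

### 3.1 Online interaction

The data law $P$ is an arbitrary distribution on $\mathbb B$. The valid designs are $\Omega=\operatorname{supp}P$, and $m=\dim\operatorname{span}\Omega\ge1$. The agent knows none of these.

The reward vector is $\theta_*\sim\gamma$. At round $t$ the agent plays $x_t\in\mathbb B$ and observes $\langle\theta_*,x_t\rangle$ plus independent $\mathcal N(0,\nu^2)$ noise, with $\nu>0$ known. It does not observe whether $x_t$ is valid.

**Definition 1 (Model accuracy).** *Let $\mathbf P$ be the joint law of $X\sim P$ and its forward path. Let $\mathbf M$ be the joint law of the model's output and path. The model is $\delta$-accurate for $P$ if $\mathrm{KL}(\mathbf P\|\mathbf M)\le\delta$.*

This divergence is the gap in the usual variational training objective. Analyses of unconditional sampling control it by the $L^2$ score error on noised data, together with discretization and endpoint errors (Chen et al., 2023; Benton et al., 2024). For data on a lower-dimensional manifold, one takes $P$ to be a slight thickening of the data law. This plays the role of early stopping in DiffPS.

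### 3.2 Optimality measures and the frontier

**Definition 2 (Reward and misgeneration).** *We set*
$$\mathrm{Rew}=\frac1T\sum_{t=1}^T\mathbb E\langle\theta_*,x_t\rangle,\qquad \mathrm{Mis}=\frac1T\sum_{t=1}^T\Pr(x_t\notin\Omega).$$

Let $w(S)=\mathbb E\sup_{x\in S}\langle\theta_*,x\rangle$. The Bayesian reward regret of Anonymous (n.d.) equals $T(w(\Omega)-\mathrm{Rew})$. Their misgeneration regret is at most $T\cdot\mathrm{Mis}$ for every penalty bounded by one.

**Definition 3 (Frontier).** *For $K\ge1$, let*
$$V(Q)=\sup\{\mathbb E\langle\theta,X\rangle:\ \theta\sim\gamma,\ X\sim Q\},\qquad V_K(P)=\sup_{Q\le KP}V(Q).$$
*The first supremum is over couplings and the second is over probability measures.*

The optimum $w(\Omega)$ can be determined by a set of negligible mass, which the model need not represent. The frontier dominates the optimum once such a set is removed.

**Proposition 1 (The frontier dominates a trimmed optimum).** *For every $P$ and $\eta\in(0,1)$ there is an open set $U$ with $P(U)\le\eta$ such that $\Omega_\eta=\operatorname{supp}P(\cdot\mid U^c)$ satisfies*
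$$w(\Omega_\eta)\le V_{2/\eta}(P).$$

The set $\Omega_\eta$ does not depend on the reward. Its best design can be exponentially rarer than the $\eta$-quantile of that reward.

## 4 Seeded Posterior Sampling

A *generator* $\Phi$ is a randomized map from a reward vector to a design in $\mathbb B$. It does not use the history.

**Algorithm 1: SeedPS.** For $t=1,\dots,T$:

1. Sample $\tilde\theta_t$ from the Gaussian posterior of $\theta_*$.
2. Play $x_t=\Phi(\tilde\theta_t)$ and update the posterior.

The basic generator $\Phi(\theta)$ draws $X_0\sim\widehat P$ and sets $Z_0=\theta$. For $j=1,\dots,J$ it computes
$$y_j=X_{j-1}+\sigma_jZ_{j-1},\qquad X_j\sim\widehat P_j(\cdot\mid y_j),\qquad Z_j=\frac{y_j-X_j}{\sigma_j}. \tag{2}$$
It returns whichever of $X_0$ and $X_J$ has the larger inner product with $\theta$.

**Why the chain stays in distribution.** With exact denoising, every pair $(X_j,Z_j)$ has law $P\otimes\gamma$. Each $y_j$ is therefore distributed exactly like a training input. Each step also moves the design along the current noise, and the residual $Z_j$ passes the unused part of $\theta$ to the next scale.

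**Reaching rare components.** Most of $V_K$ may come from a component of mass $1/K$. To find such a component, we select designs to which the model assigns an unusually long description.

Fix an integer $K\ge2$ and put
$$L=\log(K/\varepsilon)+2,\quad n=\lceil e^L/\varepsilon\rceil,\quad M=n\lceil3\log(n/\varepsilon)\rceil,\quad R=\lceil(8K/(\varepsilon\sigma_J))^2\rceil.$$
Let $\bar Y_j$ be the part of the forward path at levels $\sigma\ge\sigma_j$. Let $f_j(\cdot\mid x)$ be its Gaussian density given $X=x$, and let $\bar p_j^{\mathbf M}$ be its density under the model. For a path simulated from $x$, define
$$\ell_j=\log\frac{f_j(\bar Y_j\mid x)}{\bar p_j^{\mathbf M}(\bar Y_j)},\qquad g=\sum_{j\in F}\sigma_j(\ell_j-L)_+,\qquad F=\{j\le J:\sigma_j\le1\}. \tag{3}$$
The *surprise* $G$ of $x$ is the average of $g$ over $R$ fresh paths. Ties between surprises are broken by independent uniform labels.

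**Algorithm 2: the generator of SeedPS-$K$.** On input $\theta$:

1. *Threshold.* Draw $K$ designs from $\widehat P$. Let $x^\circ$ be the first, and let $\tau$ be the second largest of their surprises.
2. *Filtered chain.* Run the chain (2), repeating each draw of $X_0,\dots,X_J$ until its surprise exceeds $\tau$. Set $x^{\rm I}=X_J$. If the chain is unfinished after $\lceil K(J+1)/\varepsilon\rceil$ draws, stop and set $x^{\rm I}=x^\circ$.
3. *Matching with decoys.* Draw a pool of $32Kn$ designs from $\widehat P$. Insert $\theta$ at a uniform position in a list of $M-1$ fresh samples from $\gamma$. Assign a design to each of the $M$ vectors so as to maximize the total inner product, using each pool element at most $2M/n$ times. Let $x^{\rm II}$ be the design assigned to $\theta$.
4. Return the best of $x^\circ,x^{\rm I},x^{\rm II}$ for $\theta$.

Step 2 collects the reward at scales where a design carries more than about $L$ nats of information. Step 3 collects the rest. Its capacity constraint keeps the large pool from amplifying the model's errors.

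## 5 Theoretical Guarantees: Reward and Misgeneration

We first separate learning from generation. Put
$$\lambda_T=m\sqrt{\frac{(1+\nu^2)\log(1+T/(m\nu^2))}{T}}.$$

**Proposition 2 (Reward decomposition).** *Let $\theta\sim\gamma$. For every generator $\Phi$, Algorithm 1 satisfies*
$$\mathrm{Mis}=\Pr(\Phi(\theta)\notin\Omega),\qquad \mathrm{Rew}\ge\mathbb E\langle\theta,\Phi(\theta)\rangle-\lambda_T-b\,\mathrm{Mis}-2\varepsilon.$$

Learning thus costs $\widetilde O(m\sqrt T)$ in total and causes no additional misgeneration. We can now state the main result.

**Theorem 5.1 (Guarantee for arbitrary data).** *Let $P$ be any distribution on $\mathbb B$, and let the model be $\delta$-accurate for $P$.*

*(a) If $(J+1)\delta\le\varepsilon$, then SeedPS with the basic generator satisfies $\mathrm{Mis}\le(J+1)\delta$ and*
$$\mathrm{Rew}\ge\frac{A(P)}{12}-Cb\varepsilon-\lambda_T\ge\frac{V_1(P)}{24}-Cb\varepsilon-\lambda_T.$$
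*It runs the sampler $J+1$ times per round.*

*(b) If $K(J+66)\delta\le\varepsilon$, then SeedPS-$K$ satisfies*
$$\mathrm{Mis}\le K(J+66)\delta,\qquad \mathrm{Rew}\ge\frac{V_K(P)}{300}-Cb\varepsilon-\lambda_T.$$
*It uses $\mathrm{poly}(K,D,1/\varepsilon)$ model calls and arithmetic operations per round.*

By Proposition 1, for $K\ge3$ we may replace $V_K(P)$ in (b) by $w(\Omega_{2/K})$. The constant $300$ depends neither on the dimension nor on how little mass is removed.

For the converse, let $\mathcal P$ be the set of all data laws for which the given model is $7\delta$-accurate.

**Theorem 5.2 (Limits of any agent).** *Let the model be $\delta$-accurate for $P$, with $0<\delta\le\varepsilon$.*

*(a) Suppose that no atom of $P$ has mass above $\delta/4$. Consider an agent that sees the model and the rewards, has unlimited computation, and may even be told $\theta_*$. If $\mathrm{Mis}\le\varepsilon$ under every law in $\mathcal P$, then*
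$$\mathrm{Rew}\le4V_{\varepsilon/\delta}(P)+Cb\varepsilon.$$

*(b) For every $P$ there is $P'\in\mathcal P$ under which every agent with $\mathrm{Mis}\le\varepsilon$ has*
$$\mathrm{Rew}\le V_{2/\delta}(P)+Cb\varepsilon.$$
*This holds even if the agent has unlimited data and an exact validity oracle.*

**The frontier is characterized.** Let $\mathrm{OPT}$ be the supremum of the reward over the agents allowed in Theorem 5.2(a). Set $K=\lfloor\varepsilon/(7(J+66)\delta)\rfloor$ and suppose $K\ge2$. Under the atom condition, the two theorems give
$$\frac{V_K(P)}{300}-Cb\varepsilon-\lambda_T\ \le\ \mathrm{OPT}\ \le\ 4V_{\varepsilon/\delta}(P)+Cb\varepsilon.$$
The two indices differ by a factor $O(\log(D/\varepsilon))$, and the left side is attained in polynomial time.

**Validity oracles.** A validity oracle can filter the output of SeedPS-$K$. By Theorem 5.2(b), however, it cannot raise the reward guaranteed over $\mathcal P$ beyond the frontier at $K=2/\delta$, apart from the additive error.

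## 6 Two Worked Instances

**Generation versus screening.** Selecting among $N$ designs that are independent of $\theta_*$ gives reward at most $\sqrt{2\log N}$. This covers both the in-dataset maximizer and best-of-$N$ unconditional sampling.

**Corollary 6.1.** *Let $P$ be any distribution on $\{\pm D^{-1/2}\}^D$ with entropy at least $\rho D$, where $\rho>0$. Then*
$$A(P)\ge\frac{\rho\sqrt D}{4\sqrt{\log(4/\rho)}}.$$
*Hence there are $c_\rho,C_\rho>0$ with the following property. If $\nu=1$, $\varepsilon\le c_\rho$, $\delta\le\varepsilon/(J+1)$ and $T\ge C_\rho D$, then basic SeedPS has $\mathrm{Mis}\le\varepsilon$ and*
$$\mathrm{Rew}\ge c_\rho\sqrt D\ge c_\rho\,w(\Omega).$$

Screening needs $\exp(c_\rho^2D/2)$ designs to match this reward. No structure of the valid sequences is assumed.

**Diffusion versus other generative models.** Anonymous (n.d.) also propose a model-agnostic version of their algorithm. The guarantee above has no model-agnostic analogue.

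Let $D=k^2$ with $k\ge4$, and let $\psi:\{\pm1\}^k\to\{\pm1\}^{D-k}$ be a uniformly random function. Let $P_\psi$ be uniform on the designs $(u,\psi(u))/\sqrt D$. One evaluation of $\psi$ implements an exact latent decoder, likelihood, validity test, or left-to-right conditional distribution.

**Proposition 6.2.** *With probability at least $1-4^ke^{-k^2/32}$, we have $A(P_\psi)\ge D^{1/4}/12$. On the other hand, consider an agent that knows $\theta_*$, evaluates $\psi$ at $N$ points, and outputs a design that is invalid with probability at most $\varepsilon$. Averaged over $\psi$, its expected reward is at most*
$$1+\sqrt{2\log(N+2)}+b\varepsilon+2\varepsilon.$$

For $\varepsilon=1/D$, these exact models need $\exp(\Omega(\sqrt D))$ calls to match $O(\log D)$ runs of an accurate diffusion sampler. This separates forms of access to a model. It does not compare the costs of training them.

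## 7 Related Work

**Diffusion models for optimization.** The setting, and the idea of combining posterior sampling with a diffusion model, are due to Anonymous (n.d.). Their analysis builds on Li et al. (2024). Uehara et al. (2024) study online fine-tuning with a KL-regularized objective. Moitra et al. (2026) sample linear tilts of any bounded distribution using exact scores, and leave the effect of score errors open. For language models, Huang et al. (2025) express the limits of inference-time selection through coverage of the target policy. Here only the law of the design averaged over the reward needs to be covered.

**Gaussian widths and denoising.** The quantity $V$ is Fernique's functional from the theory of Gaussian processes. Liu (2025) relates it to a rate–distortion integral. Zadik (2026) shows that Gaussian width is comparable to the largest area (1) over distributions on the set. We do not claim the comparability of $V$ and $A$ as new. Our contribution at this step is an explicit coupling that attains it and tolerates training error.

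Lemma B.1 uses chaining with mutual information, in the spirit of Asadi et al. (2018). Lemma C.1(ii) uses the contrastive information bound discussed by Poole et al. (2019). The value $V_K$ is a partial transport problem in the sense of Caffarelli and McCann (2010).

**Samplers as transport maps.** The chain (2) satisfies $y_{j+1}=(y_j+X_j)/2$. This is the DDIM update of Song et al. (2021) with a posterior sample in place of the posterior mean, as in De Bortoli et al. (2025). Khrulkov et al. (2023) conjectured that the deterministic sampler is an optimal transport map, and Lavenant and Santambrogio (2022) disproved this. We need only a constant fraction of the optimal correlation, but under model error and for every $K$.

**Posterior sampling.** Proposition 2 adapts standard arguments (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2014). Zhu et al. (2026) give sharper dependence on the prior when the action set is known.

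## 8 Conclusions

For a Gaussian reward prior, the accuracy that suffices for unconditional diffusion sampling also suffices, up to a logarithm, for constant-factor optimization over almost all of the data. This holds for every bounded data distribution.

**Scope.** We prove an approximation guarantee and do not claim sublinear regret against $w(\Omega)$. The constants are not optimized, and we do not know whether the factor $J$ in misgeneration is necessary. Rewards are linear in the coordinates where the noise is added, and the guarantees are averages over the prior. We take the accuracy of the model as given and do not bound the data needed to reach it.

# Appendix

## A Elementary Tools

**Gaussian tails.** For $\theta\sim\gamma$, concentration gives $\Pr(|\theta|>\sqrt D+u)\le e^{-u^2/2}$. Hence, for every event $E$,
$$\mathbb E(|\theta|-b)_+\le2\varepsilon,\qquad \mathbb E|\theta|\mathbf 1_E\le b\Pr(E)+2\varepsilon. \tag{4}$$

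**Relative entropy.** Let $\mathrm{KL}(\mu\|\mu')\le\kappa$. Then
$$\mathbb E_\mu\Big(\log\frac{d\mu}{d\mu'}-1\Big)_+\le\kappa, \tag{5}$$
$$\mu(S)=0\ \Longrightarrow\ \mu'(S)\le\kappa, \tag{6}$$
$$\mathbb E_\mu W\le\kappa+2\,\mathbb E_{\mu'}W\quad\text{for }0\le W\le1. \tag{7}$$
For (5), use $(u-1)_+\le u-1+e^{-u}$ with $u=\log(d\mu/d\mu')$, and note that $\mathbb E_\mu e^{-u}\le1$. For (6), data processing gives $\kappa\ge-\log(1-\mu'(S))$. Inequality (7) follows from the Donsker–Varadhan bound $\mathbb E_\mu W\le\kappa+\log\mathbb E_{\mu'}e^W$ and from $e^W\le1+2W$.

**Consequences of accuracy.** Let $p_j$ and $\bar p_j$ be the densities of $Y_{\sigma_j}$ and $\bar Y_j$ under $P$. Define $q_j$ and $\bar q_j$ in the same way for $Q$. Put $\kappa_j(y)=\mathrm{KL}(P_j(\cdot\mid y)\|\widehat P_j(\cdot\mid y))$. Data processing, the chain rule and the Markov property of the model give
$$\mathrm{KL}(P\|\widehat P)\le\delta,\qquad \int\kappa_j\,p_j\le\delta,\qquad \mathrm{KL}(\bar p_j\|\bar p_j^{\mathbf M})\le\delta. \tag{8}$$

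**Lemma A.1 (Scaling and trimming).**

*(i) If $1\le K\le K'$, then $V_{K'}(P)\le(K'/K)V_K(P)$.*

*(ii) Let $\theta\sim\gamma$ and $X\in\mathbb B$. Suppose that an event $E$ satisfies $\Pr(X\in\cdot\,,E^c)\le KP$, with $K\ge1$. Then*
$$\mathbb E\langle\theta,X\rangle\le V_K(P)+2b\Pr(E)+4\varepsilon.$$

*Proof.* If a subprobability measure $\mu$ satisfies $\mu\le KP$, then $KP-\mu$ has mass at least $1-\mu(\mathbb B)$. So $\mu$ can be completed to a probability measure that is still at most $KP$.

For (i), take a coupling whose design has law at most $K'P$. Keep the design with probability $K/K'$, and otherwise draw independently from the normalized completion. The replacement has mean reward zero.

For (ii), replace $X$ on $E$ by a draw from the normalized completion. The reward changes by at most $2|\theta|\mathbf 1_E$, and (4) applies. ∎

The *ideal* version of a procedure draws from $P$ and $P_j$ in place of $\widehat P$ and $\widehat P_j$. It still computes surprises with the model.

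**Lemma A.2 (From the ideal procedure to the actual one).** *Suppose a procedure maps $\theta\sim\gamma$ to $x^\circ,x\in\mathbb B$, with $x^\circ$ independent of $\theta$. Suppose that both points are almost surely valid in the ideal version, and that the laws of $(\theta,x^\circ,x)$ satisfy $\mathrm{KL}(\mathrm{ideal}\|\mathrm{actual})\le\kappa$. Then in the actual version both points are valid with probability at least $1-\kappa$, and*
$$\mathbb E\max\{\langle\theta,x^\circ\rangle,\langle\theta,x\rangle\}\ge\tfrac12\,\mathbb E_{\rm ideal}\langle\theta,x\rangle-b\kappa-2\varepsilon.$$

*Proof.* Validity follows from (6). Since $\mathbb E\langle\theta,x^\circ\rangle=0$, the left side equals $\mathbb E\langle\theta,x-x^\circ\rangle_+$. Let $W=\min\{\langle\theta,x-x^\circ\rangle_+,2b\}/(2b)$. Then
$$\langle\theta,x-x^\circ\rangle\le2bW+2(|\theta|-b)_+.$$
By (4) and (7),
$$\mathbb E_{\rm ideal}\langle\theta,x\rangle\le2b(\kappa+2\,\mathbb EW)+4\varepsilon\le2b\kappa+2\,\mathbb E\langle\theta,x-x^\circ\rangle_++4\varepsilon.\qquad∎$$

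## B Analysis of the Seeded Chain

**Lemma B.1 (The area bounds every coupling).** *For every $Q$ on $\mathbb B$, $V(Q)\le2A(Q)$.*

*Proof.* Take any coupling $(\theta,X)$, and run the forward process with noise independent of both variables. For $i\in\mathbb Z$, let $s_i=2^i$ and $\mathcal F_i=\sigma(Y_\sigma:\sigma\ge1/s_i)$. Define
$$M_i=\mathbb E[X\mid\mathcal F_i],\quad N_i=\mathbb E[\theta\mid\mathcal F_i],\quad v_i=\mathbb E|N_i|^2,\quad e_i=\mathbb E|X-M_i|^2=e_Q(s_i).$$
The mean of any law $\mu$ has squared norm at most $2\,\mathrm{KL}(\mu\|\gamma)$. Therefore
$$v_i\le2I(\theta;\mathcal F_i)\le2I_Q(s_i).$$
In particular, $N_i\to0$ in $L^2$ as $i\to-\infty$. Also $M_i\to X$ in $L^2$ as $i\to\infty$. Orthogonality of martingale increments and the AM–GM inequality give
$$\mathbb E\langle\theta,X\rangle=\sum_i\mathbb E\langle N_i-N_{i-1},M_i-M_{i-1}\rangle\le\frac12\sum_i\Big[\frac{v_i-v_{i-1}}{s_i}+s_i(e_{i-1}-e_i)\Big].$$
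Substitute $1/s_i=\sum_{k\ge i}1/(2s_k)$ and $s_i=\sum_{k<i}s_k$, and exchange the nonnegative sums. The right side becomes
$$\frac12\sum_k\Big[\frac{v_k}{2s_k}+s_ke_k\Big]\le\frac12\sum_k\Big[\frac{I_Q(s_k)}{s_k}+s_ke_Q(s_k)\Big].$$
Since $I_Q$ is nondecreasing and $e_Q$ is nonincreasing, (1) gives
$$\sum_k\frac{I_Q(s_k)}{s_k}\le2A(Q),\qquad \sum_ks_ke_Q(s_k)\le2A(Q). \tag{9}$$
This proves the claim. ∎

**Lemma B.2 (The chain collects the area).** *Let $X_0\sim Q$ and $Z_0=\theta\sim\gamma$ be independent. Run (2) with the exact kernels $Q_j$. Then $(X_j,Z_j)\sim Q\otimes\gamma$ for all $j$, and*
$$\mathbb E\langle\theta,X_J\rangle\ge A(Q)/6-\varepsilon/4.$$

*Proof.* Suppose $(X_{j-1},Z_{j-1})\sim Q\otimes\gamma$. Then $X_{j-1}$ and $X_j$ are conditionally i.i.d. given $y_j$. So $(X_j,y_j)$ has the law of $(X_{j-1},y_j)$, and the first claim follows by induction. The same observation gives
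$$\mathbb E|X_j-X_{j-1}|^2=2e_Q(1/\sigma_j).$$

Let $d_j=\mathbb E|Z_j-Z_0|^2=2D-2\,\mathbb E\langle Z_0,Z_j\rangle$, so that $d_0=0$. We have $X_j-X_{j-1}=\sigma_j(Z_{j-1}-Z_j)$ and $\mathbb E\langle\theta,X_0\rangle=0$. Summation by parts yields
$$\mathbb E\langle\theta,X_J\rangle=\frac12\sum_{j=1}^J\sigma_j(d_j-d_{j-1})\ge\frac14\sum_{j=1}^J\sigma_jd_j.$$
On the other hand,
$$\frac{2e_Q(1/\sigma_j)}{\sigma_j^2}=\mathbb E|Z_j-Z_{j-1}|^2\le2(d_j+d_{j-1}).$$
Multiplying by $\sigma_j/2$ and summing gives $\sum_je_Q(1/\sigma_j)/\sigma_j\le\frac32\sum_j\sigma_jd_j$. Therefore
$$6\,\mathbb E\langle\theta,X_J\rangle\ge\sum_{j=1}^J\frac{e_Q(1/\sigma_j)}{\sigma_j}\ge\int_{1/\sigma_1}^{2/\sigma_J}e_Q(s)\,ds\ge A(Q)-\frac1{\sigma_1}-\frac{D\sigma_J}2.$$
The last two terms total at most $3\varepsilon/2$. ∎

## C Analysis of the Generator for General $K$

### C.1 Surprise measures the area that screening misses

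Let $h(x)=\mathbb E[g\mid X=x]\ge0$, with $g$ as in (3). Note that $\sum_{j\in F}\sigma_j\le2$. For a law $Q$, put
$$i_j^Q=\log\frac{f_j(\bar Y_j\mid X)}{\bar q_j(\bar Y_j)}.$$
The increments of the path above level $\sigma_j$ are independent of $(X,Y_{\sigma_j})$. So $i_j^Q$ is also the information density of that pair, and its mean under $Q$ is $I_Q(1/\sigma_j)$.

**Lemma C.1.**

*(i) If $Q\le P/\alpha$, then $\mathbb E_Qh\le2A(Q)+2\delta/\alpha+2\varepsilon/(K\alpha)$.*

*(ii) Let $Q^{(n)}$ be the empirical measure of $n$ independent samples from any $Q$ on $\mathbb B$. Then*
$$A(Q)\le\mathbb EA(Q^{(n)})+2\,\mathbb E_Qh+10\varepsilon.$$

*(iii) If $X\sim P$ has surprise $G$, then $K\,\mathbb E|G-h(X)|\le\varepsilon+4K\delta$.*

*Proof.* (i) Since $\bar q_j\le\bar p_j/\alpha$,
$$(\ell_j-L)_+\le(i_j^Q-1)_++\Big(\log\frac{\bar p_j}{\bar p_j^{\mathbf M}}-1\Big)_++\Big(\log\frac{\varepsilon}{K\alpha}\Big)_+.$$
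Take expectations under $Q$. The first term contributes at most $I_Q(1/\sigma_j)$, by (5) applied to the joint law and the product of its marginals. The second contributes at most $\delta/\alpha$, by (5) and (8). The third is at most $\varepsilon/(K\alpha)$. Multiply by $\sigma_j$, sum over $F$, and use (9).

(ii) Let $X^1,\dots,X^n$ be the samples and let $\iota$ be a uniform index. Put $Y=sX^\iota+Z$. By the chain rule,
$$\Delta(s):=I_Q(s)-\mathbb EI_{Q^{(n)}}(s)=I(X^1,\dots,X^n;Y).$$
This function is nondecreasing in $s$, and $A(Q)-\mathbb EA(Q^{(n)})=\int_0^\infty\Delta(s)s^{-2}ds$.

Write $f$ for the channel density, $q$ for the density of $Y$, and $i=\log(f(Y\mid X^\iota)/q(Y))$. Jensen's inequality over the other $n-1$ samples gives
$$\Delta(s)=\mathbb E\log\Big(\frac1n\sum_{k=1}^n\frac{f(Y\mid X^k)}{q(Y)}\Big)\le\mathbb E\log\Big(1+\frac{e^i}n\Big). \tag{10}$$
We split the integral into three ranges.

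*The range $s\le1$.* At $s=1$, convexity of $q\mapsto1/q$ gives $\mathbb Ee^i\le\mathbb Ee^{|X^1-X^2|^2}\le e^4$. So $\Delta(s)\le\min(s^2/2,e^4/n)$ in this range. Its contribution is at most $\sqrt2\,e^2/\sqrt n\le5\varepsilon$.

*The range $1\le s\le1/\sigma_J$.* By monotonicity, this contributes at most $\sum_{j\in F}\sigma_j\Delta(1/\sigma_j)$.

*The range $s\ge1/\sigma_J$.* Here $\Delta(s)\le\Delta(1/\sigma_J)+I_Q(s)-I_Q(1/\sigma_J)$. The contribution is at most
$$\sigma_J\Delta(1/\sigma_J)+\int_{1/\sigma_J}^\infty e_Q(s)\,ds\le\sigma_J\Delta(1/\sigma_J)+\varepsilon.$$

Finally, for $j\in F$ write $e^{i_j^Q}/n=uv$, where
$$u=e^{\ell_j-L},\qquad v=\frac{e^L}{n}\cdot\frac{\bar p_j^{\mathbf M}(\bar Y_j)}{\bar q_j(\bar Y_j)}.$$
We have $\log(1+uv)\le(\log u)_++v$ and $\mathbb Ev=e^L/n\le\varepsilon$. Thus (10) gives $\Delta(1/\sigma_j)\le\mathbb E_Q(\ell_j-L)_++\varepsilon$. Adding the three ranges proves (ii).

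(iii) Since $L\ge1$, we have $g\le g_0+g_1$, where
$$g_0=\sum_{j\in F}\sigma_j(i_j^P)_+,\qquad g_1=\sum_{j\in F}\sigma_j\Big(\log\frac{\bar p_j}{\bar p_j^{\mathbf M}}-1\Big)_+.$$
By (5) and (8), $\mathbb Eg_1\le2\delta$. Put $s=1/\sigma_j\ge1$ and $Y_{\sigma_j}=X+\sigma_jZ$. For an independent $X'\sim P$, Jensen's inequality gives
$$i_j^P=-\log\mathbb E_{X'}e^{s\langle Z,X'-X\rangle-s^2|X'-X|^2/2}\le s\langle Z,X-\mathbb EX'\rangle+2s^2.$$
So $\|(i_j^P)_+\|_{L^2}\le4s^2$, and $\|g_0\|_{L^2}\le8/\sigma_J$.

Split $g$ into $\min(g,g_0)$ and a remainder that lies in $[0,g_1]$. After averaging over $R$ paths, the first part deviates from its conditional mean by at most $8/(\sigma_J\sqrt R)\le\varepsilon/K$ in $L^1$. The second deviates by at most $4\delta$. ∎

### C.2 The filtered chain

**Lemma C.2.** *Suppose $K(J+2)\delta\le\varepsilon$, and let $\theta\sim\gamma$. Then $x^\circ$ and $x^{\rm I}$ are both valid with probability at least $1-K(J+2)\delta$. For every $Q\le2KP$,*
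$$\mathbb E\max\{\langle\theta,x^\circ\rangle,\langle\theta,x^{\rm I}\rangle\}\ge\mathbb E_Qh/72-Cb\varepsilon.$$

*Proof.* We begin with the ideal version, without the cap on draws.

*The accepted law.* Given $\tau$, let $a(x)$ be the probability that the surprise of $x$ exceeds $\tau$. Put $\alpha=\mathbb E_Pa$ and $Q^\tau=aP/\alpha$, so that $Q^\tau\le P/\alpha$. Because ties are broken by continuous labels, $\alpha$ is distributed as the second smallest of $K$ uniform variables. Hence $\mathbb E[1/\alpha]=K$.

At level $j$ and input $y$, a draw is accepted with probability
$$\int a\,dP_j(\cdot\mid y)=\alpha\,q_j^\tau(y)/p_j(y).$$
By Bayes' rule, the accepted draw has law $Q_j^\tau(\cdot\mid y)$. Given $\tau$, step 2 is therefore exactly the chain of Lemma B.2 for $Q^\tau$. In particular, $y_j$ has density $q_j^\tau$.

*The cost of rejection.* It follows that, given $\tau$, the expected number of draws at level $j$ with input in $dy$ is $p_j(y)\,dy/\alpha$. Averaging over $\tau$, each of the $J+1$ stages uses $K$ draws in expectation. By Markov's inequality, the cap stops the chain with probability at most $\varepsilon$.

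We now apply the chain rule for relative entropy to the capped procedure, whose draws form an initial segment of the uncapped ones. By (8), step 1 and each of the $J+1$ stages contribute at most $K\delta$. Hence
$$\mathrm{KL}(\mathrm{ideal}\|\mathrm{actual})\le K(J+2)\delta. \tag{11}$$

*The reward.* Let $X^1,\dots,X^K$ be the ideal designs of step 1, with surprises $G^1,\dots,G^K$. Given $\tau$, the design with the largest surprise has law $Q^\tau$. Lemma C.1(iii) and Jensen's inequality give
$$\mathbb E\,\mathbb E_{Q^\tau}h\ge\mathbb E\max_kG^k-\varepsilon-4K\delta\ge\mathbb E\max_kh(X^k)-5\varepsilon.$$
For every $u\ge0$, the bound $Q\le2KP$ implies
$$\Pr\big(\max_kh(X^k)>u\big)\ge1-e^{-Q(h>u)/2}\ge Q(h>u)/3.$$
Integrating gives $\mathbb E\max_kh(X^k)\ge\mathbb E_Qh/3$.

Lemma C.1(i) and $\mathbb E[1/\alpha]=K$ give $\mathbb E\,\mathbb E_{Q^\tau}h\le2\,\mathbb EA(Q^\tau)+4\varepsilon$. Consequently
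$$\mathbb EA(Q^\tau)\ge\mathbb E_Qh/6-C\varepsilon.$$
By Lemma B.2, the uncapped ideal chain has mean reward at least $\mathbb E_Qh/36-C\varepsilon$. By (4), the cap changes this by at most $2b\varepsilon+4\varepsilon$. Lemma A.2 and (11) complete the proof. ∎

### C.3 Matching with decoys

**Lemma C.3.** *Let $\theta\sim\gamma$. Then $\Pr(x^{\rm II}\notin\Omega)\le64K\delta$. For every $Q\le16K\widehat P$,*
$$\mathbb E\langle\theta,x^{\rm II}\rangle\ge\mathbb EA(Q^{(n)})/6-Cb\varepsilon.$$

*Proof.* The list consists of $M$ i.i.d. Gaussian vectors. The position of $\theta$ is uniform and independent of the list and the pool. Given these, each pool element is assigned to $\theta$ with probability at most $2/n$. So the law of $x^{\rm II}$ is at most $64K\widehat P$. By (6) and (8), $\widehat P(\Omega^c)\le\delta$, which proves the first claim.

The same independence shows that $\mathbb E\langle\theta,x^{\rm II}\rangle$ is the expected optimal total divided by $M$. It remains to exhibit a good assignment.

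Extend the pool to an infinite i.i.d. sequence, and mark each element $x$ with probability $(dQ/d\widehat P)(x)/(16K)$. The first $n$ marked elements are i.i.d. from $Q$. The number of marks in the actual pool is binomial with mean $2n$. So these $n$ elements lie in the pool except with probability $e^{-n/4}\le\varepsilon$.

Let $Q^{(n)}$ be their empirical measure. For each vector in the list, independently run the exact chain of Lemma B.2 for $Q^{(n)}$ and assign the resulting element, choosing uniformly among duplicates. The expected reward per vector is at least $\mathbb EA(Q^{(n)})/6-\varepsilon/4$.

Each of the $n$ elements receives a $\mathrm{Bin}(M,1/n)$ number of vectors. Some element exceeds its capacity with probability at most $ne^{-M/(3n)}\le\varepsilon$. The assignment is thus feasible except with probability $2\varepsilon$. On the exceptional event, its average reward exceeds the optimal average by at most twice the average norm of the vectors in the list. By (4), this costs at most $4b\varepsilon+4\varepsilon$. ∎

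## D Bandit Analysis

**Proof of Proposition 2.** Averaging the posterior over the history gives the prior, so $\tilde\theta_t\sim\gamma$. Thus $(\tilde\theta_t,x_t)$ has the law of $(\theta,\Phi(\theta))$ at every round. This proves the formula for $\mathrm{Mis}$.

Let $\mathcal N(\mu_t,\Sigma_t)$ be the posterior. Write $\tilde\theta_t=\mu_t+\Sigma_t^{1/2}z_t$, with $z_t\sim\gamma$ independent of the history. Given the history, $x_t$ is independent of $\theta_*$. Therefore
$$\mathbb E\langle\theta_*,x_t\rangle=\mathbb E\langle\mu_t,x_t\rangle=\mathbb E\langle\theta,\Phi(\theta)\rangle-\mathbb E\langle z_t,\Sigma_t^{1/2}x_t\rangle.$$
Since $\Sigma_t\preceq I$, the event $x_t\notin\Omega$ contributes at most $b\,\mathrm{Mis}+2\varepsilon$ to the last expectation, by (4).

For valid $x_t$, the vector $\Sigma_t^{1/2}x_t$ lies in an $m$-dimensional subspace determined by the history. The projection of $z_t$ on this subspace has mean squared norm $m$. By Cauchy–Schwarz, the valid rounds contribute in total at most
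$$\Big(mT\ \mathbb E\sum_{t:\,x_t\in\Omega}x_t^\top\Sigma_tx_t\Big)^{1/2}.$$
Let $W_t=I+\nu^{-2}\sum_{s<t,\,x_s\in\Omega}x_sx_s^\top$, so that $\Sigma_t\preceq W_t^{-1}\preceq I$. For $u\in[0,1]$ we have $u\le(1+\nu^2)\log(1+u/\nu^2)$. The matrix determinant lemma then gives
$$\sum_{t:\,x_t\in\Omega}x_t^\top\Sigma_tx_t\le(1+\nu^2)\log\det W_{T+1}\le(1+\nu^2)\,m\log\Big(1+\frac T{m\nu^2}\Big).$$
The last step uses that $W_{T+1}-I$ has rank at most $m$ and trace at most $T/\nu^2$. The valid rounds therefore contribute at most $T\lambda_T$. ∎

**Proof of Theorem 5.1.** By Proposition 2, it suffices to bound the misgeneration probability of the generator and its mean reward $\Gamma=\mathbb E\langle\theta,\Phi(\theta)\rangle$.

(a) In the ideal chain, $y_j$ has density $p_j$ by Lemma B.2. The chain rule and (8) bound the relative entropy from the ideal chain to the actual one by $(J+1)\delta$. Apply Lemma A.2 with $x^\circ=X_0$ and $x=X_J$, and then Lemmas B.2 and B.1.

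(b) By Lemmas C.2 and C.3, all three candidates are valid except with probability $K(J+66)\delta$.

For the reward, fix $Q^0\le KP$ and let $S=\{dP/d\widehat P\le e^2\}$. By (5), $P(S^c)\le\delta$, so $Q^0(S^c)\le K\delta\le\varepsilon$. The law $Q=Q^0(\cdot\mid S)$ therefore satisfies
$$Q\le2KP,\qquad Q\le2e^2K\widehat P\le16K\widehat P.$$
Lemma A.1(ii), with reference law $Q$ and $K=1$, gives $V(Q^0)\le V(Q)+Cb\varepsilon$. By Lemmas B.1, C.1(ii), C.3 and C.2,
$$V(Q)\le2\,\mathbb EA(Q^{(n)})+4\,\mathbb E_Qh+20\varepsilon\le12\,\Gamma+288\,\Gamma+Cb\varepsilon.$$
Taking the supremum over $Q^0$ gives $\Gamma\ge V_K(P)/300-Cb\varepsilon$.

The parameters $n,M,R$ and the cap on draws are polynomial in $K,D,1/\varepsilon$. Step 3 is a bipartite assignment problem of polynomial size. ∎

## E The Trimmed Optimum and the Lower Bounds

**Proof of Proposition 1.** Put $K=2/\eta$. The couplings feasible for $V_K(P)$ form a tight and weakly closed set. The objective is continuous on this set, since $|\langle\theta,X\rangle|\le|\theta|$ is uniformly integrable. Let $(\theta,X)$ be optimal, and let $Q$ be the law of $X$.

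The set $\{dQ/dP>1/\eta\}$ has $P$-mass less than $\eta$. By outer regularity, it lies in an open set $U$ with $P(U)\le\eta$.

Draw $X'\sim P(\cdot\mid U^c)$ independently. On an independent event of probability $P(U^c)$, replace $X$ by the better of $X$ and $X'$ for $\theta$. The new design has law at most $Q+P|_{U^c}$. This is at most $KP$, because $1/\eta+1\le K$.

By optimality, the replacement cannot increase the mean reward. Hence $\langle\theta,X'\rangle\le\langle\theta,X\rangle$ almost surely. By Fubini's theorem and continuity, $\sup_{x\in\Omega_\eta}\langle\theta,x\rangle\le\langle\theta,X\rangle$ almost surely. Take expectations. ∎

**Lemma E.1 (Deleting a small set).** *If the model is $\delta$-accurate for $P$ and $P(U)\le\delta\le1/4$, then it is $7\delta$-accurate for $P'=P(\cdot\mid U^c)$.*

*Proof.* The Donsker–Varadhan bound for $-\mathbf 1_U$ gives $(1-e^{-1})\widehat P(U)\le\delta+P(U)$. So $\widehat P(U)\le3.2\,\delta$.

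Let $r=d\mathbf P/d\mathbf M$ and $p=P(U^c)\ge3/4$. Since $-r\log r\le1$,
$$\mathrm{KL}(\mathbf P'\|\mathbf M)=\frac1p\int_{X\notin U}r\log r\,d\mathbf M+\log\frac1p\le\frac{\delta+\widehat P(U)+P(U)}p\le7\delta.\qquad∎$$

**Proof of Theorem 5.2.** (a) Let $X$ be the design played at a uniformly random round, and let $\mu$ be its law. The joint law of $(\theta_*,X)$ is the same under every law in $\mathcal P$.

Suppose $P(S)<\delta$, and choose an open $U\supseteq S$ with $P(U)\le\delta$. By Lemma E.1, $P(\cdot\mid U^c)$ belongs to $\mathcal P$. Every point of $S$ is invalid under this law. Hence
$$P(S)<\delta\ \Longrightarrow\ \mu(S)\le\varepsilon. \tag{12}$$

Put $K=4\varepsilon/\delta$. The Hahn decomposition gives a set $S$ such that $\mu\ge KP$ on $S$ and $\mu\le KP$ off $S$. Suppose $P(S)\ge\delta$. Since all atoms have mass at most $\delta/4$, there is $S'\subseteq S$ with $\delta/2\le P(S')<\delta$. Then $\mu(S')\ge2\varepsilon$, which contradicts (12).

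So $P(S)<\delta$, and $\mu(S)\le\varepsilon$. Both parts of Lemma A.1 now give
$$\mathrm{Rew}\le V_K(P)+2b\varepsilon+4\varepsilon\le4V_{\varepsilon/\delta}(P)+Cb\varepsilon.$$

(b) Take $U$ from Proposition 1 with $\eta=\delta$, and let $P'=P(\cdot\mid U^c)$. By Lemma E.1, $P'\in\mathcal P$. Every $x\in\mathbb B$ satisfies
$$\langle\theta_*,x\rangle\le\sup_{x'\in\Omega_\delta}\langle\theta_*,x'\rangle+2|\theta_*|\,\mathbf 1\{x\notin\Omega_\delta\}.$$
Apply Proposition 1 and (4). ∎

## F Proofs for the Worked Instances

Both proofs use $A(P)\ge I_P(s)/s$, which follows from (1) and the monotonicity of $I_P$.

**Proof of Corollary 6.1.** Take $s^2=4D\log(4/\rho)$. Each coordinate of $sX+Z$ has the wrong sign with probability at most $e^{-s^2/(2D)}=(\rho/4)^2$. The binary entropy of $q$ is at most $2\sqrt q$. Hence $H(X\mid sX+Z)\le\rho D/2$ and $I_P(s)\ge\rho D/2$. This proves the bound on $A(P)$.

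Now apply Theorem 5.1(a). The ratio $b\varepsilon/\sqrt D$ tends to zero with $\varepsilon$, uniformly in $D$. Since $m\le D$, the ratio $\lambda_T/\sqrt D$ tends to zero as $T/D\to\infty$. Finally, $w(\Omega)\le\mathbb E|\theta_*|\le\sqrt D$. ∎

**Proof of Proposition 6.2.** By Hoeffding's inequality and a union bound, with the stated probability $\langle\psi(u),\psi(u')\rangle\le D/4$ for all $u\ne u'$. Distinct designs then have inner product at most $1/2$, and so they are at distance at least $1$.

At $s=4\sqrt k$, nearest-neighbor decoding fails with probability at most $2^ke^{-s^2/8}\le1/4$. Fano's inequality gives $I_{P_\psi}(s)\ge(k/2)\log2$. Therefore $A(P_\psi)\ge\sqrt k/12$.

For the upper bound, split $\theta_*=(\theta',\theta'')$ after $k$ coordinates. Count the prefix of the output as one more query. A valid output has reward at most
$$\frac{\|\theta'\|_1}{\sqrt D}+\max\Big(0,\ \max_{u\text{ queried}}\frac{\langle\theta'',\psi(u)\rangle}{\sqrt D}\Big).$$
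The first term has mean at most $k/\sqrt D=1$. Given $\theta_*$ and the earlier answers, each new value in the maximum is centered and sub-Gaussian with variance proxy $|\theta_*|^2/D$. The second term therefore has mean at most $\sqrt{2\log(N+2)}$. By (4), invalid outputs contribute at most $b\varepsilon+2\varepsilon$. ∎
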